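\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The threshold of tractability for optimal stabilization]{Global Optimization by Optimal Stabilization: The Exact Threshold of Tractability for Semiconvex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quasi-optimal trajectories for the running cost $\frac12|\dot y|^2+f(y)$ concentrate on the near-minimizers of $f$ when the discount is small and the horizon is long. We determine how close to optimal a trajectory can be when it is computed from values and derivatives of $f$ in high dimension. Let $f$ be smooth on $\R^n$, with $0=\min f\le f\le1$ and $-\rho I\le D^2f\le LI$, and let $u$ be the optimal cost. For $\gamma\ge1$ and $\varepsilon>0$, a trajectory of cost at most $\gamma u+\varepsilon$ can be found with a number of queries independent of $n$ if $\gamma H_*+\varepsilon>H$, and requires exponentially many if $\gamma H_*+\varepsilon<H$. Here $H$ is the discounted length of the horizon, and $H_*$ is given explicitly by a Jacobi equation and a Riccati equation. The lower bound holds even for objectives with a single, known critical point. For the undiscounted problem with $L=\infty$ and $1<\gamma<\gamma_*:=H/H_*$, we also bound the exponential rate as $\varepsilon\to0$. It lies between $\frac12\log\kappa$ and $\frac12\log(6\kappa)$, where $\kappa=(\gamma_*^2-1)/(\gamma^2-1)$, and it equals $\frac12\log\kappa$ when $\gamma\ge\gamma_*/3$.
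\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be a non-convex function with a non-empty set $\mathfrak M$ of global minimizers. In order to reach $\mathfrak M$, Huang, Kalise and Kouhkouh \cite{HKK} use the optimal stabilization problem
\begin{equation}\label{OCP}
u[f]:=\inf_{y(\cdot)}\J_f(y),\qquad
\J_f(y):=\int_0^t\Big(\frac12|\dot y(s)|^2+f(y(s))\Big)e^{-\lambda s}\dd s .
\end{equation}
A trajectory $y(\cdot)$ is a locally absolutely continuous curve whose velocity is the control. After a translation, we always take $y(0)=0$. The problem comes in three forms.
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}.,leftmargin=*]
\item Evolutive discounted: $t<\infty$ and $\lambda>0$.
\item Stationary discounted: $t=\infty$ and $\lambda>0$.
\item Evolutive undiscounted: $t<\infty$ and $\lambda=0$.
\end{enumerate}
In each of them, $u[f]$ is the value at one point of the solution of a Hamilton--Jacobi--Bellman (HJB) equation. We call
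\[
H:=\int_0^te^{-\lambda s}\dd s
\]
the \emph{effective horizon}. It is shown in \cite[Section 3]{HKK} that, for bounded continuous $f$, a quasi-optimal trajectory, meaning one with $\J_f(y)\le u[f]+\varepsilon$, satisfies
\begin{equation}\label{eq: occ}
\frac1H\int_0^t\mathbf 1_{\{f(y(s))>\min f+\delta\}}\,e^{-\lambda s}\dd s\le\frac{\sqrt{6\|f\|_\infty}\,\dist(0,\mathfrak M)+\varepsilon}{H\delta}\qquad\forall\,\delta>0 .
\end{equation}
Such trajectories are proposed there as a tractable substitute for optimal ones.

The right-hand side of \eqref{eq: occ} vanishes as $H\to\infty$, whereas global optimization is exponentially hard in the dimension \cite{NY}. Computing quasi-optimal trajectories must therefore become intractable at some point. Our goal is to locate this point exactly. We fix $\rho\in(0,\infty)$ and $L\in(0,\infty]$, and denote by $\F_n$ the class of functions with the following properties.

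\medskip
\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $f\in C^\infty(\R^n)$ and $0=\min f\le f\le1$.
\item\label{A2} $-\rho I\le D^2f\le LI$ on $\R^n$. When $L=\infty$ there is no upper bound.
\end{enumerate}
The bounds in \ref{A1} are a normalization. If $f$ has oscillation $F$, then $z\mapsto(f(\sqrt F z)-\min f)/F$ has the same Hessian bounds, and its costs are the costs $\J_f-H\min f$ divided by $F$.

\begin{definition}\label{def: N}
Let $\gamma\ge1$ and $\varepsilon>0$. We consider two tasks:
\begin{enumerate}
\item[\rm(T)] return a trajectory $y$ with $\J_f(y)\le\gamma\,u[f]+\varepsilon$;
\item[\rm(V)] return a number $U$ with $u[f]\le U\le\gamma\,u[f]+\varepsilon$.
\end{enumerate}
A query at $z\in\R^n$ reveals $f(z)$ and $Df(z)$. For either task, $N_n(\gamma,\varepsilon)$ is the least $N$ such that some randomized algorithm, making at most $N$ adaptive queries, succeeds with probability at least $2/3$ on every $f\in\F_n$.
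\end{definition}

Only queries are counted, and all our statements hold for both tasks. Our algorithms are deterministic. Our lower bounds remain valid if a query reveals the germ of $f$ at $z$, and hence all its derivatives.

\subsection{Contribution}

The threshold is determined by two scalar equations. Let $w$ solve the Jacobi equation
\[
\ddot w-\lambda\dot w+\rho w=0,\qquad w(0)=0,\quad\dot w(0)=1,
\]
and let the \emph{focal time} $T_*$ be the first zero of $\dot w$. Thus $T_*=\infty$ if $\lambda^2\ge4\rho$, and otherwise
\[
T_*=\frac1\omega\Big(\frac\pi2+\arctan\frac\lambda{2\omega}\Big),\qquad\omega:=\sqrt{\rho-\lambda^2/4}.
\]
If $t\le T_*$, we set $H_*:=H$. If $t>T_*$, let $c\ge0$ solve the Riccati equation
\begin{equation}\label{eq: riccati}
\dot c=\lambda c+Lc^2-1,\qquad c(t)=0 .
\end{equation}
For $t=\infty$ we mean the positive constant solution, and for $L=\infty$ we mean $c\equiv0$. The function $\dot w-\rho cw$ equals $1$ at $0$ and is non-positive at $T_*$. We denote its first zero by $S\in(0,T_*]$ and set
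\begin{equation}\label{eq: Hstar}
H_*:=\int_0^Se^{-\lambda s}\dd s+e^{-\lambda S}c(S).
\end{equation}
We shall see that $H_*<H$ whenever $t>T_*$. The main result is the following.

\begin{theorem}\label{thm: main}
Consider any of Cases 1--3 on the class $\F_n$, and fix $\gamma\ge1$ and $\varepsilon>0$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\gamma H_*+\varepsilon>H$, then $N_n(\gamma,\varepsilon)$ is bounded independently of $n$, by a polynomial in $1/\big(\varepsilon-(H-\gamma H_*)_+\big)$.
\item If $\gamma H_*+\varepsilon<H$, then there is $\theta>0$ such that $N_n(\gamma,\varepsilon)\ge e^{\theta n}$ for all large $n$.
\end{enumerate}
The lower bound in {\rm(ii)} already holds on a subfamily of $\F_n$ whose members have one and the same point $z_*$ as their only critical point. On each ball centered at $z_*$ they satisfy a Polyak--\L ojasiewicz inequality $|Df|^2\ge\mu f$. The constant $\mu>0$ depends on the radius, but neither $\mu$ nor $|z_*|$ depends on $n$.
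\end{theorem}

The critical tolerance for the quasi-optimal trajectories of \cite{HKK} is therefore $\varepsilon=H-H_*$, and the critical approximation ratio is
\[
\gamma_*:=H/H_* .
\]
For $L=\infty$, this ratio is $(1-e^{-\lambda T_*})^{-1}$ in Case 2 and $\max\{1,2t\sqrt\rho/\pi\}$ in Case 3. For $L=\rho$ in Case 2, $H_*$ tends to $(1+\pi/4)/\sqrt\rho$ as $\lambda\to0$, while $H=1/\lambda$ diverges. The last part of the theorem shows that the obstruction is not merely inherited from global optimization. Passing to \eqref{OCP} can turn a trivial minimization problem into an exponentially hard one.

Our second result gives the price of going beyond the threshold.

\begin{theorem}\label{thm: rate}
Consider Case 3 with $L=\infty$, and suppose that $\gamma_*=2t\sqrt\rho/\pi>1$. Let $1<\gamma<\gamma_*$ and
\[
\kappa:=\frac{\gamma_*^2-1}{\gamma^2-1}.
\]
For every $\theta\in(0,\kappa-1)$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$ and all large $n$,
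\[
(\kappa-\theta)^{n/2}\le N_n(\gamma,\varepsilon)\le
\begin{cases}
(\kappa+\theta)^{n/2}&\text{if }\gamma\ge\gamma_*/3,\\
(6\kappa+\theta)^{n/2}&\text{if }\gamma<\gamma_*/3 .
\end{cases}
\]
\end{theorem}

In particular, when $T_*<t\le3T_*$ the exponential rate is determined for every $\gamma\in(1,\gamma_*)$.

The algorithm behind Theorem \ref{thm: main} replaces the cost incurred after time $S$ by the terminal cost $e^{-\lambda S}c(S)f(y(S))$. The Riccati equation makes this a relaxation of \eqref{OCP}, and the Jacobi equation makes it convex. We solve it and stop the trajectory where $f$ is lowest. For the lower bound, we hide a well inside a random cone. The path that descends this well is an equality case of both estimates, and this is why the two bounds meet.

\subsection{Related literature}

The control approach to global optimization considered here goes back to Bardi and Kouhkouh \cite{BK} and is developed in \cite{HKK,HKK2}. The last paper obtains exponential convergence in time under a structural assumption. These works do not estimate the cost of computing the trajectories.

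Exponential lower bounds are classical for global optimization \cite{NY} and for dynamic programming \cite{CT}. For the evaluation of a value function at a single state, in other models, see \cite[Section 5.3]{SNSW} and \cite{Bell}. On the positive side, convex structure makes certain Hamilton--Jacobi equations tractable \cite{DO}, and the low-rank scheme of \cite{AGLQ} is exact along its limiting trajectories under regularity and small-time assumptions. Convexity of the action up to the first focal time is part of Jacobi's theory. For $\lambda>0$, \eqref{OCP} is also the weighted energy-dissipation functional of \cite{MS,RSSS}, where semiconvexity and a large discount yield a unique minimizer. Thus the regime $t\le T_*$ of Theorem \ref{thm: main} rests on known facts. To our knowledge, neither the optimal approximation guarantee for $t>T_*$ nor the rates of Theorem \ref{thm: rate} were known.

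We borrow several tools. Hiding a random direction from an oracle is a standard method \cite{NY}, and caps and coverings of the sphere play a similar role in the approximation of radii of convex bodies \cite{BGKKLS}. We regularize by inf-convolution as in \cite{LL}. Enumerating the concave variables and solving a convex problem in the others is an idea from indefinite quadratic programming \cite{V}. The sampling in Section \ref{sec: long} adapts to convex functions the polytope approximations of Dudley \cite{D} and of Bronshtein and Ivanov \cite{BI}.

The paper proceeds as follows. \textbf{Section \ref{sec: prelim}} contains the basic estimates and the trajectory for which they are equalities. \textbf{Section \ref{sec: upper}} gives the \textit{algorithms}, and \textbf{Section \ref{sec: lower}} gives the \textit{lower bounds}. \textbf{Section \ref{sec: conclusion}} deduces the main theorems and their consequences for global optimization. Two standard lemmas are proved in \textbf{Appendix \ref{app: solver}} and \textbf{Appendix \ref{app: caps}}.

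\section{Preliminaries}\label{sec: prelim}

A function $g$ is called $a$-semiconvex if $g+\frac a2|\cdot|^2$ is convex. We write $\|\cdot\|$ for the unweighted $L^2$ norm in time. Constants $C$ never depend on $n$, on $f$, or on the small parameter $\eta$.

\subsection{Useful estimates}

\begin{lemma}\label{lem: grad}
{\rm(i)} Let $g:\R^n\to[0,1]$ be $\rho$-semiconvex. Every subgradient of $g+\frac\rho2|\cdot|^2$ at $z$ has the form $\rho z+p$ with $|p|\le\sqrt{2\rho}$. In particular, $g$ is $\sqrt{2\rho}$-Lipschitz.

{\rm(ii)} If $f\in\F_n$ and $L<\infty$, then $|Df|^2\le2Lf$.
\end{lemma}

\begin{proof}
For (i), take $h=p/\rho$ in $1\ge g(z+h)\ge g(z)+p\cdot h-\frac\rho2|h|^2$. For (ii), take $h=-Df(z)/L$ in $0\le f(z+h)\le f(z)+Df(z)\cdot h+\frac L2|h|^2$.
\end{proof}

\begin{lemma}\label{lem: jacobi}
Let $0<T\le T_*$ be finite, and let $y\in H^1(0,T;\R^n)$ with $y(0)=0$. Then
\[
\int_0^T\big(|\dot y|^2-\rho|y|^2\big)e^{-\lambda s}\dd s\ \ge\ e^{-\lambda T}\,\frac{\dot w(T)}{w(T)}\,|y(T)|^2\ \ge\ 0 .
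\]
The first inequality is an equality when $y$ is $w$ times a constant vector.
\end{lemma}

\begin{proof}
On $(0,T]$, the function $p=\dot w/w$ is non-negative and solves $\dot p=\lambda p-\rho-p^2$. Hence
\[
\frac{\mathrm d}{\mathrm ds}\big(e^{-\lambda s}p|y|^2\big)=\big(|\dot y|^2-\rho|y|^2-|\dot y-py|^2\big)e^{-\lambda s}.
\]
As $s\to0$ we have $p(s)\sim1/s$ and $|y(s)|^2=o(s)$. It remains to integrate.
\end{proof}

\begin{lemma}\label{lem: tail}
Let $t>T_*$. Then $H_*<H$. Moreover, for $f\in\F_n$, every trajectory of finite cost satisfies
\[
\int_S^t\Big(\frac12|\dot y|^2+f(y)\Big)e^{-\lambda s}\dd s\ \ge\ e^{-\lambda S}c(S)\,f(y(S)).
\]
\end{lemma}

\begin{proof}
Both claims are clear for $L=\infty$. For $L<\infty$, equation \eqref{eq: riccati} reads
\begin{equation}\label{eq: riccati 2}
-\frac{\mathrm d}{\mathrm ds}\big(e^{-\lambda s}c\big)=(1-Lc^2)e^{-\lambda s}.
\end{equation}
This gives $H-H_*=\int_S^tLc^2e^{-\lambda s}\dd s>0$. By Lemma \ref{lem: grad}(ii), we have $-c\,Df(y)\cdot\dot y\le Lc^2f(y)+\frac12|\dot y|^2$. Therefore
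\[
-\frac{\mathrm d}{\mathrm ds}\big(e^{-\lambda s}c\,f(y)\big)\le\Big(\frac12|\dot y|^2+f(y)\Big)e^{-\lambda s}.
\]
We integrate over $(S,t)$ and use that $e^{-\lambda s}c(s)\to0$ as $s\to t$.
\end{proof}

\subsection{Convex problems and spherical caps}

For $T<\infty$, let $X_T$ be the Hilbert space of all $y\in H^1(0,T;\R^n)$ with $y(0)=0$, normed by $\|\dot y\|$.

\begin{lemma}\label{lem: solver}
Let $\nu=e^{-\lambda s}\mathrm ds+b\,\delta_T$ on $[0,T]$, with $b\ge0$. Let $Q$ be a known continuous quadratic polynomial on $X_T$ such that $Q(y)-\frac\rho2\int|y|^2\dd\nu$ is convex. Suppose that the gradient of $Q$ is bounded by $B'$ on $\mathcal B=\{\|\dot y\|\le B\}$. For $f\in\F_n$, put $E(y)=Q(y)+\int f(y)\dd\nu$. Then, for $\eta\in(0,1)$, one finds with at most $C\eta^{-3}$ queries a curve $y\in\mathcal B$ and a number $V$ such that
\[
E(y)\le V\le\inf_{\mathcal B}E+\eta .
\]
For fixed $\rho$ and $b$, the constant $C$ is bounded by a polynomial in $T,B,B'$.
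\end{lemma}

The proof is in Appendix \ref{app: solver}. For $\sigma\in(0,1)$ and a unit vector $v\in\R^d$, $d\ge2$, we define the open convex cone
\[
\mathcal C_v:=\{z\in\R^d:\ z\cdot v>\sqrt{1-\sigma}\,|z|\}.
\]

\begin{lemma}\label{lem: caps}
{\rm(i)} If $v$ is uniform on the sphere, then $\mathbb P(z\in\mathcal C_v)\le\sigma^{(d-1)/2}$ for every $z\in\R^d$.

{\rm(ii)} Fix $A,\eta>0$. The closed ball of radius $A$ in $\R^n$ contains a set $\mathcal N$ of at most $\sigma^{-n/2}e^{o(n)}$ points with the following property: for every $z$ in the ball, some $q\in\mathcal N$ satisfies $|z-q|^2\le\sigma|z|^2+\eta$.
\end{lemma}

The proof is in Appendix \ref{app: caps}.

\subsection{Trajectories}

The next lemma provides the equality case of Lemmas \ref{lem: jacobi} and \ref{lem: tail}. Put $\bar a:=(1/\rho+1/L)^{-1}$ and $R:=\sqrt{2/\bar a}$.

\begin{lemma}\label{lem: extremal}
Let $t>T_*$. There are Lipschitz functions $r,\hat r:[0,t)\to[0,R]$ with $r(0)=0$ and
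\[
\int_0^t\Big(\frac12\dot r^2+1-\frac{\bar a}2\hat r^2+\frac L2(r-\hat r)^2\Big)e^{-\lambda s}\dd s=H_* .
\]
When $L=\infty$, we have $r=\hat r$ and the last term is omitted.
\end{lemma}

\begin{proof}
On $[0,S]$, take $\hat r=Rw/w(S)$ and $r=(\bar a/\rho)\hat r$. Then $\hat r-r=(\bar a/L)\hat r$, and the bracket equals $1+\frac12(\dot r^2-\rho r^2)$. Recall that $\dot w(S)/w(S)=\rho c(S)$, and note that $r(S)^2=2\bar a/\rho^2$. By Lemma \ref{lem: jacobi}, this interval contributes
\[
\int_0^Se^{-\lambda s}\dd s+\frac{\bar a}\rho\,e^{-\lambda S}c(S).
\]
On $[S,t)$, take $\hat r=R$. If $L=\infty$, we take $r=R$ as well, and the proof is complete. Otherwise, let $\zeta=R-r$ solve $\dot\zeta=-Lc\,\zeta$ with $\zeta(S)=\bar aR/L$. By \eqref{eq: riccati 2},
\[
-\frac{\mathrm d}{\mathrm ds}\Big(e^{-\lambda s}c\,\frac L2\zeta^2\Big)=\Big(\frac12\dot\zeta^2+\frac L2\zeta^2\Big)e^{-\lambda s}.
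\]
So this interval contributes $(\bar a/L)e^{-\lambda S}c(S)$. The two contributions add up to \eqref{eq: Hstar}.
\end{proof}

In Case 3 we write $K(y)=\frac12\|\dot y\|^2$ and $P(y)=\int_0^tf(y)\dd s$.

\begin{lemma}\label{lem: slow}
In Case 3, let $f\in\F_n$, $\gamma\ge1$ and $\eta>0$. There is $y\in X_t$ such that
\[
\|\dot y\|\le\sqrt{2t}\qquad\text{and}\qquad\gamma^2K(y)+P(y)\le\gamma\,(u[f]+\eta).
\]
\end{lemma}

\begin{proof}
Staying at rest costs at most $t$, so some trajectory $\bar y$ has $\J_f(\bar y)\le\min\{t,u[f]+\eta\}$. For $y(s)=\bar y(s/\gamma)$ we have $K(y)\le K(\bar y)\le t$ and, since $f\ge0$,
\[
\gamma^2K(y)+P(y)=\gamma\int_0^{t/\gamma}\Big(\frac12|\dot{\bar y}|^2+f(\bar y)\Big)\dd s\le\gamma\J_f(\bar y).\qedhere
\]
\end{proof}

\section{Computation of quasi-optimal trajectories}\label{sec: upper}

Each algorithm below returns a trajectory together with an upper bound for its cost. It therefore addresses (T) and (V) at once.

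\subsection{The three problems: a convex relaxation}

\begin{theorem}\label{thm: algo}
Consider any of Cases 1--3, and let $\gamma\ge1$ and $\eta\in(0,1)$. For $f\in\F_n$, at most $C\eta^{-C}$ queries suffice to find a trajectory $\hat y$ and a number $U$ with
\[
\J_f(\hat y)\le U\le\gamma\,u[f]+(H-\gamma H_*)_++C\eta .
\]
\end{theorem}

\begin{proof}
\textit{Step 1. (The relaxation)} We choose $T$ and $b$ as follows.
\begin{itemize}
\item If $t>T_*$, take $T=S$ and $b=e^{-\lambda S}c(S)$.
\item If $t\le T_*$ and $t<\infty$, take $T=t$ and $b=0$.
\item If $t=T_*=\infty$, define $T$ by $e^{-\lambda T}=\eta$, and take $b=0$.
\end{itemize}
Let $\nu$ be the measure of Lemma \ref{lem: solver}, and let $H'\le H$ be its mass. In the first two situations $H'=H_*$, and in the third $H'=(1-\eta)H_*$. Define
\[
E(y):=\frac12\int_0^T|\dot y|^2e^{-\lambda s}\dd s+\int f(y)\dd\nu .
\]
By Lemma \ref{lem: tail} and $f\ge0$, we have $\inf E\le u[f]$. In all three situations $e^{-\lambda T}\dot w(T)/w(T)\ge\rho b$. Hence, by Lemma \ref{lem: jacobi}, the quadratic form $\int_0^T|\dot y|^2e^{-\lambda s}\dd s-\rho\int|y|^2\dd\nu$ is non-negative, and thus convex. Since $E(0)\le H$, the infimum of $E$ may be restricted to $\|\dot y\|^2\le2He^{\lambda T}$. Lemma \ref{lem: solver} gives $y$ in this ball and a number $V$ with
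\[
E(y)\le V\le u[f]+\eta .
\]

\textit{Step 2. (The stopping time)} Query $f$ at the points $y(jT/k)$, $0\le j\le k$. Let $m$ be the smallest value found, and let it be attained at the time $s_0$. Then $f(y(T))\ge m$, and Lemma \ref{lem: grad}(i) gives
\[
\int\big(m-f(y)\big)_+\dd\nu\le\sqrt{2\rho}\,\frac Tk\int_0^T|\dot y|\dd s\le\eta
\]
for some $k\le C\eta^{-C}$. Put $\hat y(s):=y(\min\{s,s_0\})$. After time $s_0$, this trajectory has running cost $m$. Consequently
\[
\J_f(\hat y)\le E(y)+m(H-H')+\eta\qquad\text{and}\qquad mH'\le E(y)+\eta\le u[f]+2\eta .
\]

\textit{Step 3. (The guarantee)} Set $U:=V+m(H-H')+\eta$, so that $U\ge\J_f(\hat y)$. Since $0\le m\le1$,
\[
m(H-H')=(\gamma-1)mH'+m(H-\gamma H')\le(\gamma-1)(u[f]+2\eta)+(H-\gamma H')_+ .
\]
Thus $U\le\gamma u[f]+(H-\gamma H')_++2\gamma\eta$, which implies the claim. The number of queries is polynomial in $1/\eta$, because $T$ and $e^{\lambda T}$ are at most $C/\eta$.
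\end{proof}

\subsection{The undiscounted problem: one unstable mode}

In the rest of this section we are in the setting of Theorem \ref{thm: rate}. We put $\Lambda:=\pi^2/(4t^2)$, so that $\rho=\gamma_*^2\Lambda$. The functions $\varphi_j(s)=\sqrt{2/t}\,\sin((2j-1)\sqrt\Lambda\,s)$, $j\ge1$, form an orthonormal basis of $L^2(0,t)$. For $y\in X_t$, write $y=y_1\varphi_1+y^\perp$ with $y_1=\int_0^ty\varphi_1\dd s\in\R^n$. Expanding in this basis gives
\begin{equation}\label{eq: modes}
\|y\|^2=|y_1|^2+\|y^\perp\|^2,\qquad\|\dot y\|^2=\Lambda|y_1|^2+\|\dot y^\perp\|^2,\qquad\|\dot y^\perp\|^2\ge9\Lambda\|y^\perp\|^2 .
\end{equation}

\begin{theorem}\label{thm: one mode}
If $\gamma\ge\gamma_*/3$, then $N_n(\gamma,\varepsilon)\le\kappa^{n/2}e^{o(n)}$ for every fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
Take $\mathcal N$ from Lemma \ref{lem: caps}(ii), with $\sigma=1/\kappa$ and $A=\sqrt{2t/\Lambda}$. For $q\in\mathcal N$, set
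\[
Q_q(y):=K(y)+\frac{\gamma^2-1}2\|\dot y^\perp\|^2+\frac{\rho-\Lambda}2|y_1-q|^2,\qquad E_q:=Q_q+P\ \ge\ \J_f .
\]
By \eqref{eq: modes}, the functional $Q_q(y)-\frac\rho2\|y\|^2$ equals $\frac12(\gamma^2\|\dot y^\perp\|^2-\rho\|y^\perp\|^2)$ plus an affine function. It is convex because $9\gamma^2\Lambda\ge\rho$. We apply Lemma \ref{lem: solver} to each $E_q$ on the ball of radius $\sqrt{2t}$, and return the curve and the number $V$ for which $V$ is smallest. This takes at most $C\eta^{-3}|\mathcal N|$ queries.

Let $y$ be the curve of Lemma \ref{lem: slow}. Then $|y_1|\le A$, so some $q\in\mathcal N$ has $|y_1-q|^2\le|y_1|^2/\kappa+\eta$. Since $(\rho-\Lambda)/\kappa=(\gamma^2-1)\Lambda$, we obtain
\[
E_q(y)\le\gamma^2K(y)+P(y)+C\eta\le\gamma\,u[f]+C\eta .
\]
It remains to take $\eta$ to be a small multiple of $\varepsilon$.
\end{proof}

\subsection{The undiscounted problem: long horizons}\label{sec: long}

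With several unstable modes, the previous method would need a net for each mode, and the sizes of these nets would multiply. We avoid this by sampling in the state space.

\begin{theorem}\label{thm: long}
If $\gamma_*\ge3$, then $N_n(\gamma,\varepsilon)\le(6\kappa)^{n/2}e^{o(n)}$ for every fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
Put $\sigma=1/(6\kappa)$, $G=f+\frac\rho2|\cdot|^2$ and $A=\sqrt2\,t\,(1+\rho)+\sqrt{2\rho}$. Fix $\eta>0$.

\textit{Step 1. (The samples)} For $\alpha,\beta\ge0$ we have $\inf_{\mu>0}\frac\mu4(\alpha+\beta/\mu)^2=\alpha\beta$. By compactness, there is a finite set $\mathcal M\subset(0,\infty)$ on which this infimum is attained up to $\eta$, for all $\alpha,\beta\in[0,A]$. Apply Lemma \ref{lem: caps}(ii) with radius $A(1+1/\min\mathcal M)$ and additive error $\eta/\max\mathcal M$. We obtain a set $\mathcal N$ such that, whenever $|x|,|\xi|\le A$, some $(\mu,q)\in\mathcal M\times\mathcal N$ satisfies
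\begin{equation}\label{eq: net}
\frac\mu4\,|q-x-\xi/\mu|^2\le\sigma|x||\xi|+2\eta .
\end{equation}

For each pair $(\mu,q)$, let $z_{\mu,q}$ minimize $G+\frac\mu2|\cdot-q|^2$. By Lemma \ref{lem: grad}(i), $|z_{\mu,q}|\le|q|+\sqrt{2/\rho}$. On a ball of this radius the function is $\mu$-strongly convex, and its Lipschitz constant is bounded independently of $n$. The subgradient method recalled in Appendix \ref{app: solver} therefore finds a point within $\eta/(2\sqrt{2\rho})$ of $z_{\mu,q}$, with a number of queries independent of $n$. We query this point too. Altogether we make at most $\sigma^{-n/2}e^{o(n)}$ queries.

Let $\hat f$ be the pointwise supremum of all members of $\F_n$ that agree with $f$ at the queried points. This function is known to the algorithm. It is $\rho$-semiconvex and satisfies $f\le\hat f\le1$. By Lemma \ref{lem: grad}(i), $\hat f\le f+\eta$ at every $z_{\mu,q}$. The algorithm returns an $\eta$-optimal trajectory for $\hat f$, together with its cost for $\hat f$. Since $\J_f\le\J_{\hat f}$, it suffices to prove that
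\begin{equation}\label{eq: goal}
u[\hat f]\le\gamma\,u[f]+C\eta .
\end{equation}

\textit{Step 2. (The accuracy of $\hat f$)} Let $\hat G=\hat f+\frac\rho2|\cdot|^2$. We claim that, if $\xi\in\partial\hat G(z)$ and $|x|,|\xi|\le A$, then
\begin{equation}\label{eq: key}
\hat G(z)+\xi\cdot(x-z)\le G(x)+\sigma|x||\xi|+3\eta .
\end{equation}
Choose $(\mu,q)$ as in \eqref{eq: net}, and write $z'=z_{\mu,q}$. Then $DG(z')=\mu(q-z')$. By the convexity of $\hat G$ and of $G$,
\begin{align*}
\hat G(z)+\xi\cdot(x-z)&\le\hat G(z')-\xi\cdot(z'-x)\\
&\le G(x)+\eta+\mu\,(q-z'-\xi/\mu)\cdot(z'-x).
\end{align*}
Now \eqref{eq: key} follows from \eqref{eq: net} and the inequality $a\cdot a'\le\frac14|a+a'|^2$.

\textit{Step 3. (A competitor for $\hat f$)} Let $y$ be the curve of Lemma \ref{lem: slow}, so that $|y(s)|\le\sqrt2\,t\le A$. For $s>0$, put
\[
h(s):=\max\{2/s,\sqrt\rho\},\qquad\tau(s):=\sigma/h(s)^2 .
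\]
Then $|\dot\tau|\le\sqrt{\sigma\tau}$ almost everywhere. Let $z(s)$ minimize $\hat G+|\cdot-y(s)|^2/(2\tau(s))$. Thus
\[
y=z+\tau\xi\qquad\text{with }\xi(s)\in\partial\hat G(z(s)).
\]
By Lemma \ref{lem: grad}(i), $(1+\rho\tau)\xi=\rho y+p$ with $|p|\le\sqrt{2\rho}$. Hence $|\xi|\le A$, and $z(s)\to0$ as $s\to0$. For two times $s$ and $s'$,
\[
z(s')-z(s)+\tau(s')\big(\xi(s')-\xi(s)\big)=y(s')-y(s)-\big(\tau(s')-\tau(s)\big)\xi(s).
\]
Taking the scalar product with $z(s')-z(s)$ and using the monotonicity of $\partial\hat G$, we get
\[
|z(s')-z(s)|\le|y(s')-y(s)|+|\tau(s')-\tau(s)|\,|\xi(s)| .
\]
So $z$ is a trajectory, and $|\dot z|\le|\dot y|+\sqrt\sigma\,k$ almost everywhere, where $k:=\sqrt\tau\,|\xi|$.

We now use \eqref{eq: key} with $x=y(s)$, together with $|y|^2-|z|^2\le2\tau|y||\xi|$. This gives
\[
\hat f(z)\le f(y)+(\rho\tau+\sigma)|y||\xi|-k^2+3\eta\le f(y)+\sqrt\sigma\,(\sqrt\rho+h)|y|\,k-k^2+3\eta .
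\]
With $W:=|\dot y|+(\sqrt\rho+h)|y|$, it follows that
\[
\frac12|\dot z|^2+\hat f(z)-\frac12|\dot y|^2-f(y)\le\sqrt\sigma\,Wk-\Big(1-\frac\sigma2\Big)k^2+3\eta\le\frac{\sigma W^2}{4-2\sigma}+3\eta .
\]
We have $\sqrt\rho\,\|y\|\le\gamma_*\|\dot y\|$ by \eqref{eq: modes}, and $\|y/s\|\le2\|\dot y\|$ by Hardy's inequality. Since $\gamma_*\ge3$,
\[
\|W\|\le\Big(1+\gamma_*+\sqrt{\gamma_*^2+16}\Big)\|\dot y\|\le3\gamma_*\|\dot y\| .
\]
Finally, $\gamma_*^2\le\frac98(\gamma_*^2-1)$ and $\sigma<\frac16$, so
\[
\frac{\sigma\|W\|^2}{4-2\sigma}\le\frac{9\sigma\gamma_*^2}{2-\sigma}K(y)\le6\sigma(\gamma_*^2-1)K(y)=(\gamma^2-1)K(y).
\]
Therefore $\J_{\hat f}(z)\le\gamma^2K(y)+P(y)+3\eta t$. By Lemma \ref{lem: slow}, this proves \eqref{eq: goal}.
\end{proof}

\section{Hardness of quasi-optimal trajectories}\label{sec: lower}

\subsection{Hidden wells}

A trajectory chosen independently of a small random set spends little time in it. This observation gives the following criterion.

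\begin{lemma}\label{lem: hiding}
Let $f_0\in\F_n$. Let $f_v\in\F_n$ and the sets $\mathcal O_v\subset\R^n$ depend measurably on a random parameter $v$. Suppose that, for some $p,\Delta>0$,
\begin{enumerate}[label=\rm(\alph*)]
\item $f_v=f_0$ near every point outside $\mathcal O_v$;
\item $\mathbb P(z\in\mathcal O_v)\le p$ for every $z$;
\item $\gamma\,u[f_v]+\varepsilon\le u[f_0]-\Delta$ for every $v$.
\end{enumerate}
Then either task requires at least $\frac1{3p}-\frac H\Delta$ queries on the family formed by $f_0$ and the $f_v$.
\end{lemma}

\begin{proof}
Run an algorithm with $N$ queries on $f_0$. Its queries and its output are independent of $v$. With probability at least $1-Np$, no query lies in $\mathcal O_v$. On this event, the run on $f_v$ with the same random seed is identical.

For (T), let $y$ be the output on $f_0$. If $y$ is a correct answer for $f_v$, then its cost is finite and $\J_{f_v}(y)\le\J_{f_0}(y)-\Delta$ by (c). Hence
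\[
\int_0^t\mathbf 1_{\mathcal O_v}(y(s))\,e^{-\lambda s}\dd s\ge\Delta .
\]
The left-hand side has expectation at most $Hp$. Markov's inequality gives $\frac23\le Np+Hp/\Delta$.

For (V), a correct answer for $f_v$ is smaller than $u[f_0]$, so it is wrong for $f_0$. Hence $\frac23\le Np+\frac13$.
\end{proof}

We now build the wells. Fix $0\le a_0<a_1\le\rho$ and $\sigma,\eta\in(0,1)$. For a unit vector $v\in\R^d$, let $\mathsf d_v(z)$ be the distance from $z$ to the complement of the shifted cone $\eta v+\mathcal C_v$. Define
\[
\psi_0(z):=\Big(1-\frac{a_0}2|z|^2\Big)_+,\qquad
\psi_v(z):=\Big(1-\frac{a_0}2|z|^2-\frac{a_1-a_0}2\,\mathsf d_v(z)^2\Big)_+ .
\]
By \emph{smoothing} we mean convolution with a fixed smooth probability density supported in the ball of radius $\eta\sqrt\sigma/2$.

\begin{lemma}\label{lem: wells}
{\rm(i)} The function $\psi_v$ is $a_1$-semiconvex and equals $\psi_0$ outside $\eta v+\mathcal C_v$. With $a_\sigma:=a_0+\sigma(a_1-a_0)$,
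\[
\psi_v(rv)\le\Big(1-\frac{a_\sigma}2r^2\Big)_++\sqrt{2\rho}\,\eta\qquad\forall\,r\ge0 .
\]
{\rm(ii)} Smoothing preserves bounds on a function and on its distributional Hessian. It changes a $\rho$-semiconvex function with values in $[0,1]$ by at most $\sqrt{2\rho}\,\eta$. If two functions agree outside $\eta v+\mathcal C_v$, their smoothings agree near every point outside $\mathcal C_v$.
\end{lemma}

\begin{proof}
(i) The function $|z|^2-\mathsf d_v(z)^2$ is a supremum of affine functions. Thus
\[
\psi_v(z)+\frac{a_1}2|z|^2=\max\Big\{\frac{a_1}2|z|^2,\ 1+\frac{a_1-a_0}2\big(|z|^2-\mathsf d_v(z)^2\big)\Big\}
\]
is convex. Since $\mathsf d_v(rv)=\sqrt\sigma\,(r-\eta)_+$, we have $\psi_v(rv)\le(1-\frac{a_\sigma}2(r-\eta)_+^2)_+$. The stated bound follows, because $r\mapsto(1-\frac{a_\sigma}2r^2)_+$ is $\sqrt{2\rho}$-Lipschitz.

(ii) The first claim is clear, and the second follows from Lemma \ref{lem: grad}(i). For the third, the convex cone $\mathcal C_v$ contains the open ball of radius $\eta\sqrt\sigma$ about $\eta v$. Hence $\eta v+\mathcal C_v$ is at distance at least $\eta\sqrt\sigma$ from the complement of $\mathcal C_v$.
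\end{proof}

\subsection{The three problems: objectives with a single critical point}

\begin{theorem}\label{thm: hard}
Consider any of Cases 1--3, and suppose that $\gamma H_*+\varepsilon<H$. There is $\sigma\in(0,1)$ such that, for $n\ge3$, either task requires at least $\frac13\sigma^{-(n-2)/2}-C$ queries on a subfamily of $\F_n$ with the properties stated in Theorem \ref{thm: main}.
\end{theorem}

\begin{proof}
The hypothesis implies $H_*<H$, so $t>T_*$. Let $\eta\in(0,1)$ be small, and put $d=n-1$.

\textit{Step 1. (The extremal well)} Choose $0<\rho_1<\rho$, $0<L_1<L$ and $\sigma<1$ such that $a_1:=(1/\rho_1+1/L_1)^{-1}$ satisfies $\sigma a_1\ge(1-\eta)\bar a$. Take $a_0=0$, and set
\[
\tilde g_v(z):=\min_{\zeta\in\R^d}\Big\{\psi_v(\zeta)+\frac{L_1}2|z-\zeta|^2\Big\}.
\]
Then $0\le\tilde g_v\le\psi_v\le1$, and $\tilde g_v-\frac{L_1}2|\cdot|^2$ is concave. The quadratic form $L_1|z-\zeta|^2+\rho_1|z|^2-a_1|\zeta|^2$ is non-negative. Hence $\tilde g_v+\frac{\rho_1}2|\cdot|^2$ is a partial minimum of a jointly convex function, and is convex. If $z\notin\eta v+\mathcal C_v$, then $\mathsf d_v(\zeta)\le|z-\zeta|$ for all $\zeta$. Since $a_1<L_1$, this gives $\tilde g_v(z)=1$.

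Let $g_v$ be the smoothing of $\tilde g_v$. It satisfies $-\rho_1I\le D^2g_v\le L_1I$, equals $1$ near every point outside $\mathcal C_v$, and vanishes far along the axis of the cone. Take $r$ and $\hat r$ from Lemma \ref{lem: extremal}. We choose $\zeta=\hat rv$ in the minimum, and use Lemma \ref{lem: wells} and $\bar a\hat r^2\le2$, to get
\[
g_v(rv)\le1-\frac{\bar a}2\hat r^2+\frac{L_1}2(r-\hat r)^2+C\eta .
\]
The trajectory $r(\cdot)v$ therefore shows that
\begin{equation}\label{eq: well}
u[g_v]\le H_*+C\eta .
\end{equation}

\textit{Step 2. (The objectives)} In any dimension, let $\Phi(z)=|z|^2/(1+|z|^2)$. Its gradient and Hessian have norm at most $2$. Write $x=(x',x_n)\in\R^d\times\R$. For a large $\ell$, put $z_*=(0,-\ell^2)$ and $\beta(x_n)=\Phi\big((x_n+\ell^2)/\ell\big)$, and define
\[
f_v(x):=(1-\eta)\,\beta(x_n)\,g_v(x')+\frac\eta2\Big(\beta(x_n)+\Phi(x'/\ell)\Big).
\]
Define $f_0$ by the same formula, with $1$ in place of $g_v$. These functions take values in $[0,1]$ and vanish only at $z_*$. Since $|Dg_v|\le\sqrt{2\rho}$, the Hessian of $f_v$ differs from $(1-\eta)\beta\,(D^2g_v\oplus0)$ by at most $C/\ell$ in operator norm, and that of $f_0$ has norm at most $C/\ell$. So all these functions belong to $\F_n$ once $\ell$ exceeds a bound independent of $n$.

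\textit{Step 3. (The gap)} We have $f_v(x',0)\le g_v(x')+\eta$. By \eqref{eq: well}, $u[f_v]\le H_*+C\eta$.

On the other hand, $f_0\ge(1-\eta)\beta$, and a trajectory of cost at most $H$ satisfies $|y(s)|^2\le2Hse^{\lambda s}$. Consequently
\[
u[f_0]\ge(1-\eta)\int_0^t\min\big\{\beta(x_n):x_n^2\le2Hse^{\lambda s}\big\}\,e^{-\lambda s}\dd s .
\]
The integral does not depend on $n$, and it tends to $H$ as $\ell\to\infty$ by dominated convergence. So $u[f_0]\ge H-C\eta$ for large $\ell$.

For small $\eta$, condition (c) of Lemma \ref{lem: hiding} thus holds with $\Delta=\frac12(H-\gamma H_*-\varepsilon)$. Conditions (a) and (b) hold with $\mathcal O_v=\mathcal C_v\times\R$ and $p=\sigma^{(n-2)/2}$, by Step 1 and Lemma \ref{lem: caps}(i). This proves the lower bound.

\textit{Step 4. (The landscape)} Let $f$ be any member of the family, and write $x-z_*=(x',\xi)$. On each ball centered at $z_*$ there is $c_1>0$, independent of $n$ and $v$, such that
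\[
|\partial_nf|\ge\frac\eta2|\beta'|\ge c_1|\xi|,\qquad
|D_{x'}f|\ge c_1|x'|-\sqrt{2\rho}\,\beta\ge c_1|x'|-\sqrt{2\rho}\,|\xi|/\ell .
\]
Hence $|Df(x)|\ge c_2|x-z_*|$ on that ball, with $c_2>0$ independent of $n$ and $v$. In particular, $z_*$ is the only critical point. As $f(x)\le|x-z_*|^2/\ell^2$, we also get $|Df|^2\ge c_2^2\ell^2f$ on the ball.
\end{proof}

\subsection{The undiscounted problem: the exponential rate}

To obtain the sharp rate, we place the well on a concave background. Its curvature is the largest one for which staying at rest is still optimal.

\begin{theorem}\label{thm: hard rate}
In the setting of Theorem \ref{thm: rate}, let $1/\kappa<\sigma<1$. There is $\varepsilon_0>0$ such that $N_n(\gamma,\varepsilon)\ge\frac13\sigma^{-(n-1)/2}-C$ for all $\varepsilon\in(0,\varepsilon_0)$ and $n\ge2$.
\end{theorem}

\begin{proof}
Take $d=n$, $a_0=\Lambda=\pi^2/(4t^2)$ and $a_1=\rho$. Let $f_0$ and $f_v$ be the smoothings of $\psi_0$ and $\psi_v$. They have compact support and, by Lemma \ref{lem: wells}, they belong to $\F_n$. By \eqref{eq: modes}, every $y\in X_t$ satisfies
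\[
\J_{f_0}(y)\ge t+\frac12\big(\|\dot y\|^2-\Lambda\|y\|^2\big)-C\eta\ge t-C\eta .
\]
Next, $a_\sigma=\Lambda\big(1+\sigma(\gamma_*^2-1)\big)>\gamma^2\Lambda$. The focal time for the curvature $a_\sigma$ is therefore $T_\sigma:=\pi/(2\sqrt{a_\sigma})<t/\gamma$. We apply Lemma \ref{lem: extremal} with $a_\sigma$ in place of $\rho$ and with $L=\infty$. Together with Lemma \ref{lem: wells}, it gives $u[f_v]\le T_\sigma+C\eta$.

Put $\varepsilon_0=\Delta=\frac13(t-\gamma T_\sigma)$. For small $\eta$, Lemma \ref{lem: hiding} applies with $\mathcal O_v=\mathcal C_v$ and $p=\sigma^{(n-1)/2}$.
\end{proof}

\section{Conclusion: The threshold}\label{sec: conclusion}

\begin{proof}[Proof of Theorem \ref{thm: main}]
In (i), the number $\varepsilon-(H-\gamma H_*)_+$ is positive. We apply Theorem \ref{thm: algo} with $\eta$ a small multiple of the minimum of this number and $1$. Part (ii) and the last assertion follow from Theorem \ref{thm: hard}.
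\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: rate}]
For the lower bound, use Theorem \ref{thm: hard rate} with $\kappa-\theta<1/\sigma<\kappa$. The upper bounds follow from Theorems \ref{thm: one mode} and \ref{thm: long}, since $\gamma<\gamma_*/3$ forces $\gamma_*>3$.
\end{proof}

We return to global optimization. The first consequence is that problem \eqref{OCP} becomes exponentially hard for exactly those parameters at which it can gain from leaving a critical point.

\begin{corollary}
In each of Cases 1--3, the following are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item $t\le T_*$.
\item For every $\varepsilon>0$, $N_n(1,\varepsilon)$ is bounded independently of $n$.
\item For every $\varepsilon>0$, $N_n(1,\varepsilon)\le e^{o(n)}$.
\item For every $n$ and every $f\in\F_n$ with $Df(0)=0$, the constant trajectory is optimal.
\end{enumerate}
In Case 2, condition {\rm(a)} reads $\lambda\ge2\sqrt\rho$. In Case 3, it reads $t\le\pi/(2\sqrt\rho)$.
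\end{corollary}

\begin{proof}
Condition (a) is equivalent to $H_*=H$. Hence (a), (b) and (c) are equivalent by Theorem \ref{thm: main}. If $Df(0)=0$, then $f(z)\ge f(0)-\frac\rho2|z|^2$. Under (a), Lemma \ref{lem: jacobi} with $T\uparrow t$ gives $\J_f(y)\ge Hf(0)$ for all $y$, which is (d). If (a) fails, the function $g_v$ in Step 1 of the proof of Theorem \ref{thm: hard} belongs to $\F_d$ and equals $1$ near the origin. For small $\eta$, \eqref{eq: well} gives $u[g_v]<H$, so (d) fails.
\end{proof}

The second consequence is a version of \eqref{eq: occ} for computed trajectories, in which $H_*$ takes the place of $H$.

\begin{corollary}
In each of Cases 1--3, for every $\varepsilon>0$ and $f\in\F_n$, a number of queries independent of $n$ suffices to find a trajectory with
\[
\frac1H\int_0^t\mathbf 1_{\{f(y(s))>\delta\}}\,e^{-\lambda s}\dd s\le\frac{\sqrt2\,\dist(0,\mathfrak M)+\varepsilon}{H_*\,\delta}\qquad\forall\,\delta>0 .
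\]
\end{corollary}

\begin{proof}
Moving straight to a nearest minimizer at speed $\sqrt2$ shows that $u[f]\le\sqrt2\,\dist(0,\mathfrak M)$. The left-hand side is at most $\J_f(y)/(H\delta)$. Apply Theorem \ref{thm: main}(i) with $\gamma=\gamma_*$.
\end{proof}

Unlike $H$, the quantity $H_*$ stays bounded as $\lambda\to0$ and $t\to\infty$, because $H_*\le T_*+1/\sqrt L$.

Our results leave three questions open: the complexity on the critical line $\gamma H_*+\varepsilon=H$, whether the factor $6$ in Theorem \ref{thm: rate} can be removed, and the exact exponential rate when $\lambda>0$ or $L<\infty$.

\appendix

\section{Proof of Lemma \ref{lem: solver}}\label{app: solver}

We use the following guarantee for the projected subgradient method \cite[Theorem 3.2]{Bub}, whose proof is valid in any Hilbert space. If a convex function has subgradients bounded by $M$ on a ball of radius $B$, then $j$ steps starting from the center produce a point whose value exceeds the infimum over the ball by at most $MB/\sqrt j$.

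\begin{proof}
The function $G=f+\frac\rho2|\cdot|^2$ is convex. Curves in $\mathcal B$ stay in $\{|z|\le B\sqrt T\}$, where $|DG|\le M_0:=\sqrt{2\rho}+\rho B\sqrt T$. Let $\nu_k$ be the image of $\nu$ under $s\mapsto(T/k)\lfloor ks/T\rfloor$, and set
\[
E_k(y):=Q(y)-\frac\rho2\int|y|^2\dd\nu+\int G(y)\dd\nu_k .
\]
This functional is convex, and its value and gradient at a given curve are obtained from $k+1$ queries. Evaluation at a given time is an operator of norm at most $\sqrt T$ on $X_T$. Hence the gradient of $E_k$ is bounded on $\mathcal B$ by $B'+2(T+b)\sqrt T\,M_0$. Moreover, for $y\in\mathcal B$,
\[
|E_k(y)-E(y)|\le M_0\,\frac Tk\int_0^T|\dot y|\dd s\le\frac{M_0BT^{3/2}}k .
\]
Choose $k\le C/\eta$ so that this is at most $\eta/3$. After at most $C\eta^{-2}$ subgradient steps we obtain $y\in\mathcal B$ with $E_k(y)\le\inf_{\mathcal B}E_k+\eta/3$. Then $V=E_k(y)+\eta/3$ has the required properties.
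\end{proof}

\section{Proof of Lemma \ref{lem: caps}}\label{app: caps}

\begin{proof}
Let $\phi=\arcsin\sqrt\sigma$.

(i) The probability is zero for $z=0$. For $z\ne0$, it is the ratio of $\int_0^\phi\sin^{d-2}\vartheta\dd\vartheta$ to $\int_0^\pi\sin^{d-2}\vartheta\dd\vartheta$. Substitute $\sin\vartheta=\sqrt\sigma\sin\chi$. Since $\cos\vartheta\ge\cos\chi$,
\[
\int_0^\phi\sin^{d-2}\vartheta\dd\vartheta=\sigma^{(d-1)/2}\int_0^{\pi/2}\sin^{d-2}\chi\,\frac{\cos\chi}{\cos\vartheta}\dd\chi\le\sigma^{(d-1)/2}\int_0^{\pi/2}\sin^{d-2}\chi\dd\chi .
\]

(ii) For fixed $\phi\in(0,\pi/2)$, the unit sphere of $\R^n$ can be covered by $(\sin\phi)^{-n}e^{o(n)}$ caps of angular radius $\phi$ \cite{W}. Let $v_i$ be their centers, and let $\mathcal N$ consist of the points $j\sqrt\eta\,v_i$ with integers $0\le j\le A/\sqrt\eta$. Every $z$ with $|z|\le A$ lies within $\sqrt\sigma|z|$ of its orthogonal projection onto one of the rays $\R_+v_i$. This projection lies within $\sqrt\eta$ of a point of $\mathcal N$ on the same ray. Pythagoras' theorem gives the claim.
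\end{proof}

\end{document}
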